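# Singular Beliefs and the Outcomes of Observational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals of finitely many hidden preference types choose in turn from a finite menu, and learn about a binary state from their predecessors. Smith and Sørensen (2000) showed that unbounded private beliefs ensure complete learning with one type, while with several types learning may stall at a confounding outcome. We find the exact condition for two or more types: *learning is complete for Lebesgue almost every population if and only if private beliefs are unbounded and have a singular distribution.* Sufficiency holds for all preferences, given almost any type shares and prior. If beliefs are unbounded but not singular, then for a positive measure of populations, confounded learning has probability one in one of the states.

We also determine which confounding outcomes attract beliefs. With noise, a single index decides this for every belief distribution and almost all shares. No smoothness is assumed.

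## 1. INTRODUCTION

Picture a line of diners passing a new restaurant whose cooking is either fiery or mild. Each has a private hint, and sees which earlier diners went in. If tastes are identical, we know how the story ends. Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992) found that everyone may settle on the wrong choice. Smith and Sørensen (2000), hereafter SS, traced this failure to a cap on the strength of the hints. With *unbounded* private beliefs, the truth comes out.

Now let some diners seek spice and others shun it, and keep tastes hidden. At some public belief, the customers that a fiery kitchen attracts may exactly offset those it drives away. Entry then says nothing about the state. SS call such a belief a *confounding outcome*. Their main characterization (Theorem 1) confines limit beliefs to cascades and confounding outcomes. They prove that the latter exist robustly, and attract nearby beliefs if updating is smooth, monotone and nondegenerate. They also note that confounding is nongeneric with discrete signals.

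Two questions remain. Which confounding outcomes are actually reached? And which signal distributions let a diverse population learn the truth? We address both in the model of SS, with two states and finitely many actions and types.

Our main result, Theorem 2, answers the second. Fix at least two actions and two types, with or without noise. Learning is complete for almost every population exactly when private beliefs are unbounded and *singular*, that is, carried by a set of Lebesgue measure zero. Under that condition, learning is complete for every preference profile, almost all type shares, and almost every prior. If unbounded beliefs have any absolutely continuous part, however small, then a positive measure of populations suffer confounded learning with probability one in some state.

Discrete distributions are singular, but so are many atomless ones with full support. For these, confounding outcomes exist on an open set of populations. So one cannot prove complete learning in the usual way, by showing that no interior belief is stationary. We show instead that beliefs overshoot the stationary points. A small error in the public belief shifts the diners' cutoffs slightly. If many signals lie near a cutoff, the shift makes actions so informative that the next update magnifies the error. For singular beliefs and almost all shares, the magnification at every confounding outcome is infinite.

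Theorem 1 addresses the first question. It assumes noise or singular beliefs, and holds for almost all shares and priors. It replaces the confounding set of SS by its attracting part, from which no point can be dropped, and gives the exact rate of convergence. The technical step is to view confounding outcomes as a level set of a function of bounded variation, the level being a type's weight. At almost every level, the derivatives needed for a stability analysis exist without being assumed. Finally, Theorem 3 shows that the conclusion for singular beliefs holds approximately for nearby distributions, including smooth ones.

Section 2 sets up the model, and section 3 gives examples. Section 4 finds the limit beliefs, and section 5 characterizes complete learning. The conclusion discusses scope and related work. Classical tools and some proofs are in the appendices.

## 2. THE FRAMEWORK

### 2.1 The Model

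The model is that of SS, written in log-odds.

**States.** The state is $s\in\{H,L\}$. The common *prior* has log-odds $x_0\in\mathbb R$ on $H$.

**Private Beliefs.** Individual $n=1,2,\ldots$ privately sees a signal with log-likelihood ratio $y_n\in\mathbb R$. In state $s$, these are i.i.d. with c.d.f. $G^s$, so that $dG^H=e^y\,dG^L$. We assume $G^H\neq G^L$. The common support then has endpoints $-\infty\le\underline y<0<\bar y\le\infty$. Private beliefs are *unbounded* if both endpoints are infinite. They are *singular* if $G^L$, and hence $G^H$, is carried by a Lebesgue null set.

**Types and Actions.** There are $M\ge2$ actions and $T$ rational types, who maximize expected payoffs. Type $t$ is described by a list of distinct actions $a^t_0,\ldots,a^t_{k_t}$, with $k_t\ge1$, and by thresholds
$$-\infty=c^t_0<c^t_1<\cdots<c^t_{k_t}<c^t_{k_t+1}=\infty .$$
He takes $a^t_j$ when his posterior log-odds lie in $(c^t_j,c^t_{j+1}]$. The lists and thresholds of all types make up the *preference profile*.

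**Shares.** Rational type $t$ has weight $w_t>0$. A noise type that always takes action $m$ has weight $\kappa_m$. The *shares* are the weights divided by their total $W$. In the *noisy* model every $\kappa_m$ is positive, and in the *noiseless* model every $\kappa_m$ is zero. Types are private, i.i.d., and independent of the state and signals.

A *population* is a preference profile together with shares. "Almost every" refers to Lebesgue measure on priors, on the relevant simplex of shares, and on the thresholds for each system of lists. Using weights in place of shares gives the same null sets. So does using payoffs $u^s_t(m)$ in place of thresholds. Indeed, away from ties, the payoffs that induce given lists form an open set, and
$$c^t_j=\log\frac{u^L_t(a^t_{j-1})-u^L_t(a^t_j)}{u^H_t(a^t_j)-u^H_t(a^t_{j-1})}$$
is a submersion from that set onto the ordered thresholds.

### 2.2 Learning Dynamics

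The *public belief* $x_n$ is the log-odds on $H$ given the first $n$ actions. At public belief $x$, an individual has posterior log-odds $x+y$. He therefore compares his signal with the *cutoffs* $c^t_j-x$, $1\le j\le k_t$. In state $s$, type $t$ takes $m=a^t_j$ with chance
$$\rho^s_{tm}(x)=G^s(c^t_{j+1}-x)-G^s(c^t_j-x),$$
and $\rho^s_{tm}=0$ for actions off his list. Action $m$ thus has chance $\psi^s_m=\Psi^s_m/W$ and moves the public belief to $\varphi_m(x)$, where
$$\Psi^s_m(x)=\kappa_m+\sum_t w_t\rho^s_{tm}(x),\qquad \varphi_m(x)=x+\log\frac{\Psi^H_m(x)}{\Psi^L_m(x)}.\tag{1}$$
The two terms of the ratio vanish together, and we then put $\varphi_m(x)=x$.

Define $D=G^L-G^H$, $\gamma_{tm}=\rho^H_{tm}-\rho^L_{tm}$ and $\Delta_m=\Psi^H_m-\Psi^L_m$. Then
$$\gamma_{t a^t_j}(x)=D(c^t_j-x)-D(c^t_{j+1}-x),\qquad \Delta_m=\sum_t w_t\gamma_{tm},\tag{2}$$
and whenever action $m$ has positive chance,
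$$\varphi_m(x)-x=\log\bigl(1+\Delta_m(x)/\Psi^L_m(x)\bigr).\tag{3}$$

**Lemma 1** *(a) $D$ is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and vanishes at $\pm\infty$. It is bounded away from zero on compact subsets of $(\underline y,\bar y)$.*

*(b) Private beliefs are singular iff $D'=0$ almost everywhere.*

*(c) Each preference profile has a countable set $Z$ with the following property. At any $x\notin Z$, no cutoff is an atom of $G^L$, and every $\gamma_{tm}$ that vanishes at $x$ vanishes near $x$.*

The proof is in Appendix C. Note that all $\rho^s_{tm}$ are continuous at each $x\notin Z$.

The *cascade set* $J$ consists of the real $x$ with no cutoff in $(\underline y,\bar y)$. It is empty with unbounded beliefs. The set of *confounding outcomes* is
$$K=\{x\in\mathbb R\setminus J:\ \Delta_m(x)=0\text{ for all }m\}.$$
By (2), it does not depend on the noise weights. The *truth* is $+\infty$ in state $H$ and $-\infty$ in state $L$. The next lemma is standard.

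**Lemma 2** *In each state, $x_n$ almost surely has a limit $x_\infty$. Almost surely, either $x_\infty$ is the truth, or $x_\infty$ is finite and $\Delta(x_n)\to0$.*

*Proof:* Under the unconditional law, $q_n=1/(1+e^{-x_n})$ is a bounded martingale, and so converges. Bayes' rule gives
$$E[(q_{n+1}-q_n)^2\mid x_n]\ \ge\ q_n^2(1-q_n)^2\sum_m\bigl(\Delta_m(x_n)/W\bigr)^2 .$$
Summed over $n$, the left side has finite mean. So $\Delta(x_n)\to0$ almost surely when $x_\infty$ is finite. The wrong infinity is excluded because $e^{-x_n}$ is a nonnegative martingale in state $H$, as is $e^{x_n}$ in state $L$. ◇

Learning is *complete* if in both states $x_\infty$ is almost surely the truth. *Confounded learning* is the event $x_\infty\in K$.

## 3. EXAMPLES

### 3.1 Two Opposed Types

Assume unbounded beliefs and no noise. Type 1 has the list $(1,2)$ and threshold $c_1$. Type 2 has the list $(2,1)$ and threshold $c_2>c_1$. By (2), $x$ is a confounding outcome iff
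$$\frac{w_1}{w_2}=R(x)\equiv\frac{D(c_2-x)}{D(c_1-x)} .$$
Without atoms, $R$ is continuous, so a solution exists whenever $R(c_1)<w_1/w_2<R(c_2)$. These bounds tend to $0$ and $\infty$ as $c_2-c_1$ grows. Thus, by the continuity argument of SS, confounding outcomes exist on a nonempty open set of populations.

They need not attract. Take smooth beliefs with $D$ even, and let $c_2=-c_1=c$ and $w_1=w_2=1/2$. Then $0\in K$, and the two continuations have slopes $1+D'(-c)/\psi^L_1(0)$ and $1-D'(-c)/\psi^L_2(0)$ there. If $D'(-c)>2$, both exceed one in absolute value. Every action then pushes a nearby belief farther from $0$.

With singular atomless beliefs, $R$ has zero derivative almost everywhere, like the Cantor function. Such a function crosses almost every level with infinite slope. Overshooting is then the typical case.

### 3.2 A Signal with Many Cues

Suppose each individual sees independent Poisson counts $N_+$ and $N_-$, with means $(2,1)$ in state $H$ and $(1,2)$ in state $L$. He also sees conditionally independent cues $\epsilon_k=\pm1$, $k\ge1$. Cue $k$ points to the true state with odds $\exp(\beta^k)$, where $0<\beta<1$. Then
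$$y=(N_+-N_-)\log2+\sum_k\epsilon_k\beta^k .$$
These beliefs are unbounded and atomless. As $\sum_k\beta^k<\infty$, the law of the cues is equivalent to fair coin tossing. So beliefs are singular exactly when the law of $\sum_k\pm\beta^k$ with fair signs is singular.

For $\beta=1/3$, that law lives on a Cantor set of measure zero. For $\beta=1/2$, it is uniform. For $\beta=(\sqrt5-1)/2$, it is singular again (Erdős 1939), although $y$ has full support. All three signals have confounding outcomes on an open set of populations. By Theorem 2, the first and third give complete learning for almost every population, and the second does not.

## 4. LONG RUN BELIEFS

### 4.1 The Shape of a Confounding Outcome

We use three classical results, stated in Appendix A as Facts A, B and C.

**Lemma 3** *Fix any belief distribution and preference profile. For almost every $w$ and every $\kappa$:*

*(a) $K\cap Z=\varnothing$. From every prior, almost surely $x_\infty$ is the truth or lies in $J\cup K$.*

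*(b) For each $x\in K$ and each action $m$, either (i) $\Delta_m$ vanishes near $x$, or (ii) $\Psi^L_m(x)>0$ and $\Delta_m$ has a nonzero, possibly infinite, derivative at $x$. Case (ii) holds for some action.*

*(c) If beliefs are singular, the derivative in case (ii) is infinite.*

*Proof of (a):* Let $x\notin J$, so that some cutoff $c^t_j-x$ lies in $(\underline y,\bar y)$. By (2),
$$\sum_{i\ge j}\gamma_{ta^t_i}(z)=D(c^t_j-z),$$
which is bounded away from zero for $z$ near $x$. So the matrices $\gamma(x-)$, $\gamma(x)$ and $\gamma(x+)$ are nonzero. Hence each of $\Delta(x-)$, $\Delta(x)$ and $\Delta(x+)$ vanishes only for $w$ in a proper subspace. Discard these subspaces for the countably many $x\in Z\setminus J$. Then $K\cap Z=\varnothing$.

Suppose $x_n\to x\in\mathbb R\setminus J$ and $\Delta(x_n)\to0$. One of the three vectors above must vanish, so $x\notin Z$. Then $\Delta$ is continuous at $x$, and $x\in K$. Now apply Lemma 2. □

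*Proof of (b) and (c):* Let $x\in K$, so $x\notin Z$. If $\gamma_{tm}(x)=0$ for every $t$, then case (i) holds by Lemma 1(c).

Otherwise, choose $t$ with $\gamma_{tm}(x)\ne0$. This occurs for some $m$, since $\gamma(x)\neq0$, and it implies $\Psi^L_m(x)>0$. By continuity, $x$ is interior to a compact interval $I$ with rational endpoints on which $|\gamma_{tm}|$ is bounded away from zero. On $I$,
$$\Delta_m=\gamma_{tm}\cdot(w_t-R),\qquad R\equiv-\sum_{\tau\ne t}w_\tau\gamma_{\tau m}\big/\gamma_{tm}.\tag{4}$$
The function $R$ has bounded variation, does not depend on $w_t$, and satisfies $R(x)=w_t$.

Fix $(t,m,I)$ and the weights other than $w_t$. By Fact B, the points where $R$ has no finite or infinite derivative have a null image. By Fact A, so do the points where $R'=0$. With singular beliefs, $R'=0$ almost everywhere, so Fact A gives a null image to all points where $R'$ is finite.

Discard the $w_t$ in these images. By Fubini's theorem, this removes a null set of $w$ for each of the countably many triples $(t,m,I)$. For the remaining $w$, equation (4) and continuity of $\gamma_{tm}$ at $x$ give $\Delta_m'(x)=-\gamma_{tm}(x)R'(x)$. This proves (b) and (c). □

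### 4.2 Which Confounding Outcomes Arise

Take weights as in Lemma 3. At $x\in K$, action chances agree in the two states, so we drop the superscript. Every $\varphi_m$ fixes $x$. By (3), it has a *slope* $\sigma_m=\varphi_m'(x)$ there, namely
$$\sigma_m=1\ \text{ in case (i)},\qquad \sigma_m=1+\Delta_m'(x)/\Psi_m(x)\ \text{ in case (ii)}.$$
If no slope is zero, define the *index*
$$\theta(x)=\prod_m|\sigma_m|^{\psi_m(x)}\in(0,\infty].$$
This is the stability index of SS (Corollary C.1), extended to infinite slopes. Let $K^*=\{x\in K:\theta(x)<1\}$.

**Theorem 1** *Assume that the model is noisy or that beliefs are singular. Fix any preference profile. For almost all shares, the following hold in each state.*

*(a) $K$ is countable. At each of its points, no slope is zero and $\theta\neq1$.*

*(b) From almost every prior, almost surely $x_\infty$ is the truth or lies in $J\cup K^*$, and $|x_n-x^*|^{1/n}\to\theta(x^*)$ if $x_\infty=x^*\in K^*$.*

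*(c) For each $x^*\in K^*$, $\Pr(x_\infty=x^*)\to1$ as $x_0\to x^*$.*

*(d) If beliefs are singular, then $K^*=\varnothing$. If $G^L$ has a positive log-concave density on $\mathbb R$, then $K^*=K$.*

Under these hypotheses and with unbounded beliefs, learning is therefore complete from almost every prior exactly when $K^*$ is empty.

*Proof of (a):* By Lemma 3(b), each point of $K$ is an isolated zero of $\Delta$. So $K$ is countable. With singular beliefs, Lemma 3(c) makes every slope either $1$ or infinite, and some action with positive chance has an infinite slope. Hence $\theta=\infty$.

In the noisy model, fix $w$ and vary $\kappa$. This changes neither $K$ nor the derivatives $b_m=\Delta_m'(x)$. Fix $x\in K$. The slope $1+b_m/\Psi_m$ vanishes for at most one value of $\kappa_m$. Off these values, $\theta=1$ requires that all $b_m$ be finite and that
$$\sum_m\Psi_m\log|1+b_m/\Psi_m|=0.\tag{5}$$
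Some $b_m\ne0$. Its term in (5), as a function of $\Psi_m>0$, has second derivative $-b_m^2/[\Psi_m(\Psi_m+b_m)^2]<0$. The term is thus strictly concave on each of the at most two intervals where it is defined. Given the other weights, (5) then holds for at most four values of $\kappa_m$. Countability of $K$ and Fubini's theorem finish the proof. □

*Proof of (b):* We first show that, for almost all shares,
$$\text{from almost every prior, no finite history leads into }K\cup Z.\tag{6}$$
At almost every $x$, all $\rho^s_{tm}$ are differentiable. If also $\Psi^L_m(x)>0$, then
$$\varphi_m'=1+(\Psi^H_m)'/\Psi^H_m-(\Psi^L_m)'/\Psi^L_m .$$
With singular beliefs, this equals $1$ almost everywhere. In the noisy model, multiplying it by $\Psi^H_m\Psi^L_m$ gives a monic quadratic in $\kappa_m$. By Fubini's theorem, it is then nonzero almost everywhere, for almost every $\kappa$.

Where $\Psi^L_m=0$, the map $\varphi_m$ is the identity. Fact A therefore shows that preimages of null sets under $\varphi_m$ are null. The same holds for each of the countably many finite compositions of these maps. Since $K\cup Z$ is countable, (6) follows.

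Take a prior as in (6), and $x^*\in K$. By Lemma B.1(a), almost surely $x_n\to x^*$ implies $|x_n-x^*|^{1/n}\to\theta(x^*)$. This is impossible if $\theta(x^*)>1$. The claim now follows from part (a) and Lemma 3(a). □

*Proof of (c):* This is Lemma B.1(b). □

*Proof of (d):* We saw that $\theta=\infty$ with singular beliefs. Now let $G^L$ have a positive log-concave density $g$. Then $D$ is $C^1$, and all slopes are finite. Let $\alpha_m(r)$ be the share of individuals who take action $m$ at posterior log-odds $r$. By (1),
$$e^{\varphi_m(x)}=\int e^r\alpha_m(r)g(r-x)\,dr\Big/\int\alpha_m(r)g(r-x)\,dr .$$
For $x'>x$, log-concavity makes $g(r-x')/g(r-x)$ nondecreasing in $r$. So this weighted mean of $e^r$ is nondecreasing in $x$, and every $\sigma_m\ge0$. Also $\sum_m\psi_m\sigma_m=1$, because $\sum_m\Delta_m\equiv0$. As in Theorem 4 of SS, comparing geometric and arithmetic means gives $\theta\le1$. By part (a), $\theta<1$. □

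## 5. COMPLETE LEARNING

### 5.1 A Necessary and Sufficient Condition

**Theorem 2** *Fix $M\ge2$, $T\ge2$, and either the noisy or the noiseless model. At any given prior, learning is complete for almost every population if and only if private beliefs are unbounded and singular. More precisely:*

*(a) Let beliefs be unbounded and singular. Then learning is complete for every preference profile, almost all shares, and almost every prior.*

*(b) Let beliefs be unbounded but not singular. Then there is a state in which, from any given prior, confounded learning has probability one for a positive measure of populations.*

*(c) If beliefs are not unbounded, learning is incomplete for every population and prior.*

Neither exceptional set in (a) can be removed. A prior in $K$ never moves. And two opposed types with equal thresholds and equal shares make all actions uninformative.

For (b), we construct a confounding outcome that beliefs cannot cross from below. Give type 2 the list $(2,1)$ and every other type the list $(1,2)$. Write $c_t$ for the threshold of type $t$, and scale weights so that $w_2=1$. Then
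$$\Delta_1(x)=-\Delta_2(x)=D(c_2-x)-\sum_{t\ne2}w_tD(c_t-x),\tag{7}$$
and no other action moves the belief. Define
$$\Lambda(y)=\sup_{z\ne y}\frac{|D(z)-D(y)|}{|z-y|}.$$
Since $D$ is bounded, $\Lambda$ is finite wherever $D$ has a finite derivative.

**Lemma 4** *In this population, suppose $\Delta_1(x^*)=0$. Put $y_t=c_t-x^*$ and $\eta=\sum_{t\ge3}w_t\Lambda(y_t)$. Assume $y_1<0<y_2$ and*
$$\Lambda(y_2)+w_1\Lambda(y_1)+\eta<G^L(y_2),\qquad \eta<(1-e^{y_1})\,w_1G^L(y_1).\tag{8}$$
*Then, for any noise weights, $\varphi_m(x)<x^*$ for all $x<x^*$ and all $m$.*

*Proof:* Let $x=x^*-d$ with $d>0$, so the cutoffs are $y_t+d$. By (3), it suffices to show that $\Delta_m(x)<(e^d-1)\Psi^L_m(x)$ for $m=1,2$.

For action 2, the first inequality in (8) gives
$$\Delta_2(x)=\Delta_2(x)-\Delta_2(x^*)<d\,G^L(y_2)\le(e^d-1)\Psi^L_2(x).$$

For action 1, we have $D(y_2+d)\le D(y_2)$, since $y_2>0$. Since $e^{y_1}<1$, we also have
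$$D(y_1)-D(y_1+d)=\int_{(y_1,y_1+d]}(e^z-1)\,dG^L(z)\le e^{y_1}(e^d-1)\,G^L(y_1+d).$$
Types $t\ge3$ add at most $\eta d\le\eta(e^d-1)$ to $\Delta_1(x)-\Delta_1(x^*)$. The second inequality in (8) now yields
$$\Delta_1(x)<(e^d-1)\,w_1G^L(y_1+d)\le(e^d-1)\Psi^L_1(x).\qquad\diamond$$

*Proof of Theorem 2(a):* Here $J=\varnothing$, and $K^*=\varnothing$ by Theorem 1(d). Apply Theorem 1(b). □

*Proof of (b):* By Lemma 1(b), $D'$ is finite and nonzero on a set of positive measure. We may assume that a positive measure of this set lies in $y<0$, since otherwise we swap the names of the states. The swap reverses the tie-breaking rule, which replaces $G^s$ and $D$ by their left limits. All of our estimates hold for those as well.

*Step 1: Many cutoff vectors satisfy Lemma 4.* Write $v=(w_3,\ldots,w_T)$, which is absent if $T=2$. Let $\mathcal E$ be the set of $(y_1,\ldots,y_T,v)$ such that $y_1<0<y_2$, each $D'(y_t)$ exists and is finite, and the number
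$$w_1=\Bigl[D(y_2)-\sum_{t\ge3}w_tD(y_t)\Bigr]\Big/D(y_1)\tag{9}$$
is positive, satisfies (8), and satisfies $\eta<w_1D'(y_1)$.

Choose any $y_1<0$ with $0<D'(y_1)<\infty$. By Fact C and unboundedness, all large $y_2$ outside a set of finite measure are points of differentiability with
$$\Lambda(y_2)\le\tfrac14,\qquad G^L(y_2)>\tfrac12,\qquad 0<\Lambda(y_1)D(y_2)/D(y_1)<\tfrac14 .$$
Let $y_3,\ldots,y_T$ be any points where $D'$ is finite. At $v=0$, all the required inequalities hold strictly. So they hold for all small $v$. By Fubini's theorem, $\mathcal E$ has positive measure.

*Step 2: So do many populations.* Given the prior $x_0$, define for each $(c,v)$
$$X=\{x>x_0:\ (c_1-x,\ldots,c_T-x,v)\in\mathcal E\}.$$
By translation invariance, $\int|X|\,dc\,dv=\int_{x_0}^\infty|\mathcal E|\,dx>0$. So $|X|>0$ for a positive measure of $(c,v)$.

Fix such a pair, and let $R(x)$ be the right side of (9) with $y_t=c_t-x$. On $X$, since $D'(y_2)\le0$,
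$$D(y_1)R'(x)=-D'(y_2)+\sum_{t\ge3}w_tD'(y_t)+R(x)D'(y_1)\ \ge\ R(x)D'(y_1)-\eta\ >\ 0 .$$
By Fact A, $R(X)$ has positive measure. For each $w_1\in R(X)$, Lemma 4 applies at some $x^*>x_0$, whatever the noise weights. These populations thus have positive measure.

*Step 3: Learning is confounded.* In each of these populations, $x_n<x^*$ forever. So in state $H$ the limit is never the truth. As $J=\varnothing$, Lemma 3(a) gives $\Pr(x_\infty\in K\mid H)=1$ for almost all of them. □

*Proof of (c):* This is the familiar cascade argument. Suppose $\underline y>-\infty$. At any sufficiently high public belief, all cutoffs lie below $\underline y$, and the belief stays put. So $x_n\to+\infty$ is impossible. The case $\bar y<\infty$ is symmetric. □

*Proof of the equivalence:* Parts (b) and (c) give necessity. For sufficiency, (a) shows that the pairs of a population and a prior with incomplete learning form a null set. Adding a constant to the prior and to all thresholds merely translates the belief process. So the measure of populations with incomplete learning is the same at every prior. By Fubini's theorem, it is zero. □

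### 5.2 Nearly Singular Beliefs

No finite sample can establish that a distribution is singular. It is therefore useful to know that Theorem 2(a) survives approximation. Measure the failure of learning by the *loss* $\mathcal L=E[q_\infty(1-q_\infty)]$, the mean squared error of the limit belief $q_\infty=\lim q_n$. The loss is zero iff learning is complete. Measure the distance from singularity by
$$\omega=\int\min\{|D'(y)|,2\}\,dy .$$
By Lemma 1(b), $\omega=0$ iff beliefs are singular. If all but mass $\varepsilon$ of $G^H+G^L$ lies on a set of length $\varepsilon$, then $\omega\le3\varepsilon$. So $\omega$ is small for smooth but tightly clustered signals.

**Theorem 3** *(a) Let beliefs be unbounded and singular. For every preference profile, almost all shares, and almost every prior, the following holds. Take any sequence of models with the same lists, whose thresholds, shares and priors converge to the given ones, and whose belief distributions converge weakly to $G^H$ and $G^L$. Then their losses tend to zero.*

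*(b) Take any belief distribution and preference profile in the noisy model with $M=2$. Let $I$ be an interval on which $D(c^1_1-x)\ge\delta>0$. If shares are drawn uniformly from their simplex, then*
$$\Pr(K^*\cap I\neq\varnothing)\le T(T+1)\,\omega/\delta .$$

The proof is in Appendix C. Part (a) also yields topological genericity. With unbounded singular beliefs, the pairs of a population and a prior with $\mathcal L<\varepsilon$ contain an open dense set, for each $\varepsilon>0$. So learning is complete on a residual set, as well as on one of full measure.

## 6. CONCLUSION

### 6.1 Scope

With one type, complete learning depends only on the tails of the belief distribution. With several, it also depends on the fine structure of the distribution near the cutoffs. Singularity is what makes confounding outcomes repel for almost every population.

Three limits should be noted. First, our argument uses a one-dimensional belief and finitely many types. We claim nothing for three or more states, or for a continuum of types. Second, Theorem 1 omits nonsingular beliefs without noise. Noiseless populations are null in the parameter space of SS, and Theorem 2 does cover them. Third, the failure set in Theorem 2(b) has positive measure, but we do not show that it has an interior. In it, rational types use only two actions.

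### 6.2 Links to the Literature

The model, the notion of a confounding outcome, and the sufficiency of $\theta<1$ for local stability are due to SS. Their Theorem 2(d) anticipates the discrete case of our Theorem 2(a), where confounding outcomes are generically absent. Their Theorem 5(c) obtains confounded learning with positive probability, building on a smooth example. Our Theorem 2(b) obtains it with probability one in some state, for every unbounded nonsingular distribution.

Later characterizations go in other directions. Arieli and Mueller-Frank (2021) and Kartik, Lee, Liu, and Rappoport (2024) treat many states under common preferences. With diverse preferences, complete learning has been obtained by adding structure. Goeree, Palfrey, and Rogers (2006) use rich private values added to a common value. Arieli and Mueller-Frank (2014) let individuals recognize predecessors with similar tastes. Wang (2021) removes confounding outcomes through public payoff shocks. We leave the model of SS unchanged, and confounding outcomes may persist. Danenberg and Wolitzky (2026) study confounding when individuals observe outcomes instead of actions.

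Several of our tools are borrowed. Log-linear tests for stability and instability appear in Ellison and Fudenberg (1995) and Bohren and Hauser (2021). Taking a small power to obtain a supermartingale is a standard device, used in learning models by Frick, Iijima, and Ishii (2023). The log-concavity condition for monotone updating comes from Smith, Sørensen, and Tian (2021). An uninformative belief acts as a barrier in McLennan (1984) and in the two-type example of SS.

## APPENDICES

## A. THREE FACTS FROM REAL ANALYSIS

We write $|E|$ for Lebesgue measure.

**Fact A** (area formula; Federer 1969, 3.1.8 and 3.2.3). *If a Borel function $f$ has a finite derivative at every point of a Borel set $E\subseteq\mathbb R$, then*
$$\int_E|f'|=\int\#\{x\in E:f(x)=z\}\,dz .$$
*Hence $|f(E)|\le\int_E|f'|$, and $f(E)$ is null iff $f'=0$ almost everywhere on $E$.*

**Fact B** (Lebesgue, de la Vallée Poussin; Saks 1937, Chapters IV §9 and VII §7). *A function of bounded variation on an interval has a finite derivative almost everywhere. The points where it has no derivative, finite or infinite, have a null image.*

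**Fact C** (maximal inequality; Rudin 1987, Theorem 7.4). *For a finite Borel measure $\nu$ on $\mathbb R$, let $\nu^*(y)=\sup_{r>0}\nu((y-r,y+r))/(2r)$. Then $|\{\nu^*>\varepsilon\}|\le3\nu(\mathbb R)/\varepsilon$.*

Taking $\nu=|dD|$ gives $\Lambda\le2\nu^*$. So $\{\Lambda>1/4\}$ has finite measure.

Our functions $D$, $\Psi$, $\Delta$ and $R$ are Borel in all variables and one-sidedly continuous in the belief. Their difference quotients can therefore be examined along the rationals. The sets to which we apply Fubini's theorem are thus Borel sets or projections of Borel sets, and so are Lebesgue measurable.

## B. LOCAL STABILITY

**Lemma B.1** *Take weights as in Lemma 3, and $x^*\in K$ with no zero slope. In either state:*

*(a) Almost surely, if $x_n\to x^*$ and $x_n\ne x^*$ for all $n$, then $|x_n-x^*|^{1/n}\to\theta(x^*)$.*

*(b) If $\theta(x^*)<1$, then $\Pr(x_n\to x^*)\to1$ as $x_0\to x^*$.*

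*Proof:* (a) Let $N_m(n)$ count action $m$ among the first $n$ actions. In state $s$, the martingale $N_m(n)-\sum_{k<n}\psi^s_m(x_k)$ has bounded increments, and so is almost surely $o(n)$. Since $\psi^s_m$ is continuous at $x^*$, we get $N_m(n)/n\to\psi_m(x^*)$ on the stated event. Now
$$\log\frac{|x_n-x^*|}{|x_0-x^*|}=\sum_{k<n}\log\frac{|x_{k+1}-x^*|}{|x_k-x^*|}.$$
Along the dates when $m$ is taken, the summands tend to $\log|\sigma_m|\in(-\infty,\infty]$. Any action with an infinite slope has $\psi_m(x^*)>0$. So the sum divided by $n$ tends to $\log\theta(x^*)$.

(b) All slopes are now finite. The function $\alpha\mapsto\sum_m\psi_m(x^*)|\sigma_m|^\alpha$ equals $1$ at zero, with derivative $\log\theta(x^*)<0$. Hence there are $\alpha>0$, $\lambda<1$ and $r>0$ such that
$$\sum_m\psi^s_m(x)\,|\varphi_m(x)-x^*|^\alpha\le\lambda|x-x^*|^\alpha\qquad\text{whenever }|x-x^*|<r .$$
Let $\tau$ be the first exit time from this neighborhood. Then $|x_{n\wedge\tau}-x^*|^\alpha$ is a nonnegative supermartingale, so
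$$\Pr(\tau<\infty)\le(|x_0-x^*|/r)^\alpha.$$
Also $E[\,|x_n-x^*|^\alpha\mathbf 1_{\tau>n}]\le\lambda^n|x_0-x^*|^\alpha$, which is summable. So $x_n\to x^*$ almost surely on $\{\tau=\infty\}$. ◇

## C. REMAINING PROOFS

**The Function $D$: Proof of Lemma 1.** We have $dD=(1-e^y)\,dG^L$, and
$$D(y)=\int_{(-\infty,y]}(1-e^z)\,dG^L(z)=\int_{(y,\infty)}(e^z-1)\,dG^L(z).$$
This gives the monotonicity claims. The first integral is positive for $\underline y<y\le0$, and the second for $0\le y<\bar y$. Part (a) follows. Almost everywhere, $D'$ is $1-e^y$ times the density of the absolutely continuous part of $G^L$. This proves (b).

For (c), call a component of the complement of the support a *gap*. Let $Q$ be the countable set consisting of $0$, the atoms, and the finite endpoints of gaps. Put into $Z$ every $x$ with a cutoff in $Q$. Take any other $x$ and any $m=a^t_j$, and write $y=c^t_j-x$ and $y'=c^t_{j+1}-x$. Suppose
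$$\gamma_{tm}(x)=\int_{(y,y']}(e^z-1)\,dG^L(z)=0 .$$

If $0\notin[y,y']$, the integrand has a strict sign, so $(y,y')$ lies in a gap. Its finite endpoints are not in $Q$, and so lie in the same gap. Then $\gamma_{tm}$ vanishes near $x$.

Otherwise $x\in(c^t_j,c^t_{j+1})$. On this interval, $\gamma_{tm}$ is nonincreasing, by (2) and part (a). Its zeros there form an interval, possibly a single point. Add the finite endpoints of that interval to $Z$, for each of the finitely many pairs $(t,j)$. This proves (c). ◇

**Continuity of the Loss: Proof of Theorem 3(a).** Take shares and a prior for which (6) holds and learning is complete. Let $\pi^s(h)$ be the joint probability of state $s$ and finite history $h$. Then
$$\mathcal L_n\equiv E[q_n(1-q_n)]=\sum_{h\text{ of length }n}\frac{\pi^H(h)\pi^L(h)}{\pi^H(h)+\pi^L(h)} .$$
With $0/0=0$, each term is continuous in $(\pi^H(h),\pi^L(h))$. In every model, $\mathcal L_n\downarrow\mathcal L$, by Jensen's inequality and bounded convergence.

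We show by induction on $h$ that $\pi^s(h)$ converges, along the sequence of models, to its value in the given model. This is clear for the empty history. Suppose it holds for $h$.

If $h$ has probability zero in the given model, then so do its extensions, and their probabilities tend to zero. Otherwise, the public belief after $h$ converges to a finite limit, which lies outside $Z$ by (6). The cutoffs then converge to continuity points of $G^s$. By weak convergence, the action chances converge too. This completes the induction.

Hence the limit superior of the losses is at most $\mathcal L_n$ of the given model, for every $n$. That bound tends to zero. ◇

**The Share of Confounded Populations: Proof of Theorem 3(b).** Normalize $W=1$, write $c_t=c^t_1$, and fix $w_2,\ldots,w_T$. With two actions, $\gamma_{t1}(x)=\pm D(c_t-x)$. Define $R$ on $I$ by (4), with $t=m=1$.

At $x\in K^*\cap I$, some slope has $|\sigma_m|<1$. So $|\Delta_1'(x)|=|\Delta_2'(x)|<2$. By (4), $R(x)=w_1$ and $|R'(x)|<2/\delta$. Therefore $w_1\in R(X)$, where
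$$X=\{x\in I:\ 0<R(x)<1,\ R'(x)\text{ exists},\ |R'(x)|<2/\delta\}.$$
At almost every $x\in X$, each $D'(c_t-x)$ is finite. Since $R(x)$ and all weights lie in $(0,1)$, the quotient rule gives $|R'(x)|\le\sum_t|D'(c_t-x)|/\delta$. Combining the two bounds,
$$|R'(x)|\le\frac1\delta\sum_t\min\{|D'(c_t-x)|,2\}.$$
By Fact A, $|R(X)|\le T\omega/\delta$.

In the coordinates $(w_1,\ldots,w_T,\kappa_1)$, uniform shares have density $(T+1)!$. The coordinates other than $w_1$ range over a simplex of volume $1/T!$. Integrating gives the bound $T(T+1)\omega/\delta$. ◇
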